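# Regret Scaling with the Effective Variation of the Losses in Prediction with Limited Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Thune and Seldin (2018) showed that a learner who observes two of $K$ losses per round can achieve regret $O(\varepsilon\sqrt{KT\ln K})$ plus lower order terms, where $\varepsilon$ is the unknown effective range of the losses. We show that the range can be replaced by much smaller quantities that depend only on the *changes* of the losses between rounds. Our algorithm has regret $O(\sqrt{KV_\infty}+\varepsilon K)$, where $V_\infty\le4\varepsilon^2T$ is the sum of the squared effective ranges of the changes. It also has regret $\tilde O(\sqrt{V_{\rm id}}+\varepsilon K)$, where $V_{\rm id}\le KV_\infty$ is the total quadratic variation of the changes along the list of arms. This gains a factor of $\sqrt K$ in the leading term, up to logarithms, when the changes are sparse or the losses are unimodal. The algorithm further competes with the best ordering of the arms in hindsight. We prove that the first bound is optimal up to a constant and the other two up to powers of $\ln K$. The algorithm needs no prior knowledge, and its regret is independent of $T$ on stochastic losses with a unique best arm.

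## 1 Introduction

In *prediction with limited advice* (Seldin et al., 2014) a learner repeatedly plays one of $K$ arms, suffers and observes its loss, and may inspect the losses of a few other arms. We study the case of one additional observation and ask which loss sequences it makes easy.

Suppose that the arms are $K$ settings of a parameter and that there is time to evaluate two of them each day. Some days are hard for every setting, so the losses share a large and erratic component. The relative merits of the settings are more regular. They may drift slowly, change for only a few settings at a time, or depend on the parameter in a simple way. We would like the regret to ignore the shared component and benefit from each of these regularities.

A bound that ignores the shared component is available under full information, where the regret scales with the *effective range* $\varepsilon$, the largest difference between two losses of one round (Cesa-Bianchi et al., 2007). Gerchinovitz and Lattimore (2016) proved that bandit feedback does not allow this, and Cesa-Bianchi and Shamir (2018) studied side information that does. Thune and Seldin (2018, Theorem 1) showed that a second observation is enough. Without knowing $\varepsilon$ or $T$, their SODA algorithm has expected regret
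$$O(\varepsilon\sqrt{KT\ln K})+\tilde O(\varepsilon KT^{1/4})+O(K\ln K).$$
Eldowa et al. (2026) use two observations to exploit a known tree of similarities with known scales. A tree of depth one gives them $O(\varepsilon\sqrt{KT})$ for known $\varepsilon$.

A separate line of work exploits small increments $\delta_t=\ell_t-\ell_{t-1}$. Chiang et al. (2012) treat full information. Chiang et al. (2013) treat convex optimization with two queries at nearby points, which are unavailable with finitely many arms. For bandits, Wei and Luo (2018) and Bubeck et al. (2019) obtained first order path-length bounds. Zhang (2026) obtained the second order bound $\sqrt{K\sum_t\|\delta_t\|_\infty^2}$, and Bubeck et al. (2018) obtained $\sqrt{\sum_t\|\ell_t-\bar\ell\|_2^2}$ for the time average $\bar\ell$, both up to logarithms and additive terms. All these bandit bounds pay for the shared component.

We give one algorithm whose leading term is, up to logarithms, at most that of SODA and of each of these bandit bounds, and can be polynomially smaller. It rests on two devices.

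- **Replay.** A pair of arms is observed in two consecutive rounds, and the second play leans towards the winner of the first. The gain cancels the variance of the loss estimates and leaves only the variance of the increments. Favoring a recently played arm is an idea of Bubeck et al. (2019), analyzed further by Zhang (2026). With a symmetric pair the gain is given by an exact identity.
- **Quantile trees.** Loss differences are estimated along a binary tree that is rebuilt in every step from the quantiles of the playing distribution. Estimating differences is due to Thune and Seldin (2018), and we borrow the sampling of a random tree level from Eldowa et al. (2026). Using quantiles makes the variance scale with the quadratic variation across the arms, with no assumption on similarities.

Section 2 defines the setting, Section 3 the algorithm, and Section 4 states the results. The upper bounds are proved in Section 5. The appendices contain the lower bound and two technical lemmas.

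## 2 Problem Setting

There are $K\ge2$ arms and loss vectors $\ell_t\in[0,1]^K$. In round $t$ the learner plays $A_t\in[K]$ and suffers $\ell_t^{A_t}$. It observes this loss and the loss of one further arm $B_t$ of its choice. Taking $B_t=A_t$ means that the second observation is unused. The expected regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\ell_t^{A_t}-\min_a\mathbb E\sum_{t=1}^T\ell_t^a .$$
Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

**Adversarial losses.** The vectors $\ell_t$ are arbitrary and fixed before the game.

**Stochastic losses.** The vectors are i.i.d. We write $a^\star$ for a best arm, $\Delta_a=\mathbb E[\ell_t^a-\ell_t^{a^\star}]$ for the gaps, and $\Delta=\min_{a\ne a^\star}\Delta_a$.

**Effective loss range.** For $f\in\mathbb R^K$ and a set of arms $S$, let $\operatorname{osc}_S(f)=\max_{a,b\in S}(f^a-f^b)$. We omit $S$ when $S=[K]$. The effective range is $\varepsilon=\max_{t\le T}\operatorname{osc}(\ell_t)$. For stochastic losses it is the smallest almost sure bound on $\operatorname{osc}(\ell_t)$. We assume $\varepsilon>0$, since otherwise the regret is zero.

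**Effective variation.** For a linear order $\sigma$ of the arms, the quadratic variation of $f$ along $\sigma$ is
$$\|f\|_\sigma^2=\max_{r\ge1}\ \max_{a_0<_\sigma\cdots<_\sigma a_r}\ \sum_{i=1}^r(f^{a_i}-f^{a_{i-1}})^2 .$$
Then $\|\cdot\|_\sigma$ is a seminorm that vanishes on constant vectors. With $\delta_t=\ell_t-\ell_{t-1}$ and sums over $2\le t\le T$, define
$$V_\infty=\sum_t\operatorname{osc}(\delta_t)^2,\qquad V_2=\sum_t\min_{c\in\mathbb R}\|\delta_t-c\mathbf 1\|_2^2,\qquad V_\sigma=\sum_t\|\delta_t\|_\sigma^2,\qquad V_\star=\min_\sigma V_\sigma .$$
The order $1<\dots<K$ is denoted by id. Since $(f^a-f^b)^2\le2(f^a-c)^2+2(f^b-c)^2$, we have
$$V_\infty\le V_\star\le V_{\rm id}\le4V_2\le KV_\infty\le4\varepsilon^2KT.\tag{1}$$
We need one more property. Suppose that $S_1,S_2,\dots$ are nonempty sets of arms with $a\le_\sigma b$ whenever $a\in S_i$ and $b\in S_{i+1}$. Listing a maximizer and a minimizer of $f$ from each set in the order $\sigma$ gives
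$$\sum_i\operatorname{osc}_{S_i}(f)^2\le\|f\|_\sigma^2.\tag{2}$$

## 3 Algorithm

The *Pair Replay* (PARE) algorithm cycles through three routines. Each starts afresh with a regret budget $\Lambda$ and halts when the budget appears too small. Let $\hat\varepsilon\le\varepsilon$ be the largest value of $|\ell_t^{A_t}-\ell_t^{B_t}|$ seen so far in the game.

> **Algorithm 1: PARE**
>
> 1. Run Lead$(0)$ until it halts. Set $\Lambda\leftarrow K\hat\varepsilon$.
> 2. Run Lead$(\Lambda)$, Flat$(\Lambda)$ and Ordered$(\Lambda)$ in turn, each until it halts.
> 3. Set $\Lambda\leftarrow\max\{2\Lambda,K\hat\varepsilon\}$ and return to line 2.

**Lead$(\Lambda)$.** Start from $\hat L=0\in\mathbb R^K$. In each round play $A_t\in\arg\min_a\hat L^a$, draw $B_t$ uniformly from $[K]$, and add $K(\ell_t^{B_t}-\ell_t^{A_t})$ to $\hat L^{B_t}$. Halt when $\min_a\hat L^a<-\Lambda$. Note that $\hat\varepsilon>0$ once Lead$(0)$ has halted.

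**The common form of Flat and Ordered.** Both routines maintain a distribution $p$, initially uniform, and a number called the *meter*, initially zero. Each specifies a scale $h$, a convex function $\phi$, a division of the arms into *light* and *heavy*, and a symmetric distribution $w$ on pairs of arms with marginals $p$.

A *step* takes two consecutive rounds, whose loss vectors we call $x$ and $y$. The routine draws one of four modes uniformly, and then a pair $(a,b)$, with $a\sim p$ in every mode. It observes both arms in both rounds and obtains
$$D=x^a-x^b,\qquad D'=y^a-y^b,\qquad G=D+D'.$$
It plays $a$ in both rounds, except in replay mode. It also forms an estimate $\hat g\in\mathbb R^K$, whose coordinates are zero unless stated otherwise.

- *Scan.* Draw $b$ uniformly from $[K]$. If $b$ is light, set $\hat g^b=-4KG$.
- *Learn.* Estimate the heavy coordinates, as specified below.
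- *Replay.* Draw $(a,b)\sim w$. In the second round play $b$ in place of $a$ with probability $\min\{1,D_+/h\}$, where $D_+=\max\{D,0\}$. Add $(D'-D)^2$ to the meter.
- *Probe.* Collect information on the order, as specified below.

Let $\mathcal B$ be the Bregman divergence of $\psi(q)=\sum_c\phi(q^c)$. The step ends by replacing $p$ with
$$p_+=\arg\min_q\ \{\langle\hat g,q\rangle+\mathcal B(q,p)\},$$
where $q$ ranges over the probability simplex. The routine halts if $\max\{|D|,|D'|\}>h/2$.

**Flat$(\Lambda)$.** This routine uses the regularizer underlying the INF algorithm of Audibert and Bubeck (2009). Set
$$h=\Lambda/K,\qquad\lambda=384h\sqrt K,\qquad\phi(z)=-2\lambda\sqrt z,\qquad w(a,b)=p^ap^b.$$
Arm $c$ is light if $p^c<1/K$. In learn mode, draw $b\sim p$ independently of $a$, and set $\hat g^b=-4G/p^b$ if $b$ is heavy. In probe mode take $b=a$. The routine also halts when the meter exceeds $Kh^2$.

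**Ordered$(\Lambda)$.** Following Bubeck et al. (2018), we stabilize the entropy by a logarithmic barrier, here shifted to keep it bounded. Set
$$J=\lceil2\log_2K\rceil+1,\qquad h=\frac{\Lambda}{J^3K},\qquad\beta=2^{15}J^2h,\qquad\phi(z)=\beta\big(Kz\ln z-\ln(z+K^{-2})\big).$$
Arm $c$ is light if $p^c<K^{-2}$.

Each step uses an order $\sigma$, chosen as described below. Lay out the arms in this order as consecutive half-open subintervals of $[0,1)$ with lengths $p^c$. Let $I_j(U)$ be the dyadic interval of length $2^{-j}$ that contains $U$. A *level-$j$ draw* takes $U$ uniform in $[0,1)$ and $U'$ uniform in $I_j(U)$, and returns the arms $a$ and $b$ containing $U$ and $U'$. Its law is symmetric with marginals $p$.

For a heavy arm $c$, let $I^c$ be a longest dyadic interval contained in the interval of $c$. An interval of length $p^c$ contains a dyadic interval of length $2^{-j}$ whenever $2^{-j}\le p^c/2$. Therefore
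$$|I^c|\ge\max\{p^c/4,\ 2^{-J}\}.\tag{3}$$

In learn mode, draw $j$ uniformly from $\{0,\dots,J-1\}$, make a level-$j$ draw, and set
$$\hat g^c=4J\,2^{j+1}G\qquad\text{for every heavy }c\text{ with }I^c\subseteq I_{j+1}(U).$$

The distribution $w=w^\sigma$ is the equal mixture of the following two procedures. In both, a pair that is not kept is replaced by $(a,a)$.

1. Draw $j$ uniformly from $\{0,\dots,J-1\}$ and make a level-$j$ draw. Keep the pair with probability $\kappa_j=\min\{2^j/K,1\}$.
2. Draw $a,b\sim p$ independently. Keep the pair if at least one of its arms is light.

The order is learned in *phases* $m=1,2,4,\dots,2^{\lceil\log_2K\rceil}$. Phase $m$ divides the arms into the groups $\{1,\dots,m\},\{m+1,\dots,2m\},\dots$, of which the last may be smaller. Let $\Sigma_m$ be the set of orders obtained from id by permuting arms within groups. At the start of a phase, the meter and the costs $C(\sigma)$, $\sigma\in\Sigma_m$, are set to zero, while $p$ is retained. Each step begins by drawing $\sigma\in\Sigma_m$ from $\mu(\sigma)\propto\exp(-C(\sigma)/h^2)$.

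In probe mode, draw $b$ uniformly from the group of $a$, whose size we call $n_a$. For every $\tau\in\Sigma_m$, increase $C(\tau)$ by
$$c(\tau)=n_a\,\frac{w^\tau(a,b)}{p^a}\,(D'-D)^2.\tag{4}$$
A phase ends when its meter exceeds $2J^2Kh^2$. The routine halts when the last phase ends.

## 4 Main Results

We state the adversarial upper bounds, then the matching lower bounds, and then the stochastic guarantee.

### 4.1 Regret Upper Bound in the Adversarial Regime

**Theorem 1.** *For every $T$ and every oblivious loss sequence, PARE satisfies all of the following:*

$$\text{(i)}\quad\mathcal R_T=O\big(\sqrt{KV_\infty}+\varepsilon K\big),$$

$$\text{(ii)}\quad\mathcal R_T=O\big(\sqrt{V_{\rm id}}\,\ln^2K+\varepsilon K\ln^3K\big),$$

$$\text{(iii)}\quad\mathcal R_T=O\Big(\big(\sqrt{V_\star}+\varepsilon^{1/2}K^{3/4}V_\star^{1/4}+\varepsilon K\big)\ln^3K\Big).$$

The proof is in Section 5.1. No bound depends explicitly on $T$. By (1) and the trivial bound $\mathcal R_T\le\varepsilon T$, part (i) gives $O(\varepsilon\sqrt{KT})$ for every $T$. It therefore improves on SODA even in the worst case. By (1), part (ii) also holds with $V_2$ in place of $V_{\rm id}$, however the arms are numbered.

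The following examples show the further gains. The guarantee of SODA is at least of order $\varepsilon\sqrt{KT}$ in each of them.

- *Slow relative drift.* If every difference $\ell_t^a-\ell_t^b$ moves by at most $\rho$ per round, then (i) gives $O(\rho\sqrt{KT}+\varepsilon K)$.
- *Sparse changes.* If in each round all but $s$ arms move by a common amount, then $V_2\le4s\varepsilon^2T$, and (ii) gives $\tilde O(\varepsilon\sqrt{sT}+\varepsilon K)$.
- *Unimodal losses.* Suppose that each $\ell_t$ first decreases and then increases along the arms, with a minimum that may jump arbitrarily. Then $\|\ell_t\|_{\rm id}^2\le2\varepsilon^2$, and (ii) gives $\tilde O(\varepsilon\sqrt T+\varepsilon K)$. If this shape holds along an unknown order, (iii) still gives $\tilde O(\varepsilon\sqrt T)$ for $T\ge K^3$.

Part (iii) also covers the model of Eldowa et al. (2026). Suppose that a tree has $n_j$ nodes on level $j$, and that the losses of arms first separated on level $j$ differ by at most $s_j$. A depth-first order gives $V_\star\le4T\sum_jn_js_j^2$. Thus $\sqrt{V_\star}\le2\sqrt T\sum_js_j\sqrt{n_j}$, the quantity that governs their bound for a known tree.

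Learning the order takes time exponential in $K$ as described. If Ordered is restricted to the phase $m=1$, each step needs only a separable convex minimization and polynomially many other operations. The proofs of (i), (ii) and Theorem 3 apply unchanged to that version.

### 4.2 Regret Lower Bound in the Adversarial Regime

**Theorem 2.** *Let $K\ge2$, $\varepsilon\in(0,1]$ and $V\ge0$, and consider any algorithm, which may know these values. For each row below there is a finite oblivious loss sequence of effective range at most $\varepsilon$ that satisfies the constraint and forces the stated regret.*

| | Constraint | Expected regret |
|---|---|---|
| (i) | $V_\infty\le V$ | $\Omega(\sqrt{KV}+\varepsilon K)$ |
| (ii) | $V_{\rm id}\le V$ | $\Omega(\sqrt V+\varepsilon K)$ |
| (iii) | $V_\star\le V$ | $\Omega(\sqrt V+\varepsilon^{1/2}K^{3/4}V^{1/4}+\varepsilon K)$ |

The proof is in Appendix A. Every term of Theorem 1 is therefore necessary, apart from the powers of $\ln K$. The middle term in (iii) is the price of not knowing the order.

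### 4.3 Regret Upper Bound in the Stochastic Regime

**Theorem 3.** *For stochastic losses with a unique best arm, PARE satisfies $\mathcal R_T=O(\varepsilon^2K\ln K/\Delta)$ for every $T$.*

The proof is in Section 5.2. This is smaller than the bound $O(\sum_{a:\Delta_a>0}K^3\varepsilon^2/\Delta_a)$ of Thune and Seldin (2018), although theirs does not need uniqueness. For $\varepsilon=1$, bounds of $O(K/\Delta)$ or better are known (Rouyer and Seldin, 2020; Jin et al., 2023). The purpose of Theorem 3 is to show that Theorem 1 is compatible with constant stochastic regret.

## 5 Proofs

If round $T$ is the first half of a step, we complete the step with $\ell_{T+1}=\ell_T$. This changes the regret by at most $\varepsilon$ and adds no variation. Every run of a routine is cut off at the horizon, and being cut off does not count as halting.

### 5.1 Proof of Theorem 1

We show that a routine spends little more than its budget, and that it is unlikely to halt once the budget is large enough.

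Fix the loss sequence and a comparator arm, with indicator vector $u$. Consider a step of Flat or Ordered. Write $\mathbb E_s$ for expectation given the past and the order used in the step, and put
$$g=x+y,\qquad\mathcal E(f)=\sum_{a,b}w(a,b)(f^a-f^b)^2.$$
The *width* of the step is $r=\max\{\operatorname{osc}(x),\operatorname{osc}(y)\}$. The step is *wide* if $r>h$.

If $\max\{|D|,|D'|\}>h$, we carry out the updates with $D$ and $D'$ replaced by zero. The routine halts after such a step, so this convention does not affect play. It makes $G=G(a,b)$ a function of the pair with $|G|\le2h$. In a step that is not wide, $G(a,b)=g^a-g^b$. When discussing Flat we put $J=1$.

The first two lemmas are proved in Appendix B.

**Lemma 1.** *In both routines $\mathcal B(u,p)=O(\Lambda)$ initially. In every step, $\mathbb E_s|\hat g^c|\le2Jh$ for all $c$, and*
$$\mathbb E_s\mathcal B(u,p_+)-\mathcal B(u,p)\le\langle\mathbb E_s\hat g,u-p\rangle+\frac1{32h}\sum_{a,b}w(a,b)G(a,b)^2.$$
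*If the step is not wide, then $\mathbb E_s\hat g=g-\langle p,g\rangle\mathbf 1$.*

For $w=w^\sigma$ write $\mathcal E^\sigma=\mathcal E^\sigma_{\rm in}+\mathcal E^\sigma_{\rm out}$. The first term collects the pairs within a group and the second the remaining pairs.

**Lemma 2.** *For every $p$, every $f\in\mathbb R^K$ and all $\sigma,\tau\in\Sigma_m$,*
$$\mathcal E^\tau(f)\le\frac3{2K}\|f\|_\tau^2,\qquad\mathcal E^\sigma_{\rm out}(f)\le\frac2K\|f\|_\tau^2.$$

The next lemma supplies the negative term that cancels the last term of Lemma 1.

**Lemma 3.** *In a step that is not wide, the conditional expected loss of the learner over the two rounds is*
$$\langle p,g\rangle-\frac{\mathcal E(g)}{32h}+\frac{\mathcal E(y-x)}{32h}.$$

*Proof.* Playing $a$ twice costs $\langle p,g\rangle$ in expectation. Replay mode has probability $1/4$. In that mode the learner saves $D'$ with probability $D_+/h$. Exchanging $a$ and $b$ preserves $w$ and negates both $D$ and $D'$. Hence
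$$\mathbb E_w[D_+D']=\tfrac12\mathbb E_w[(D_+-(-D)_+)D']=\tfrac12\mathbb E_w[DD']=\tfrac18\big(\mathcal E(g)-\mathcal E(y-x)\big),$$
where the last equality uses $4DD'=(D+D')^2-(D'-D)^2$. ∎

**Lemma 4.** *Given the history at its start, a run of any of the three routines has expected regret $O(\Lambda+K\,\mathbb E\hat\varepsilon_{\rm end})$ against $u$. Here $\hat\varepsilon_{\rm end}$ is the value of $\hat\varepsilon$ at the end of the run.*

*Proof.* In Lead, the increments of $-\langle\hat L,u\rangle$ are conditionally unbiased estimates of the regret. Their sum is at most $\Lambda$ before the last round, and hence at most $\Lambda+K\hat\varepsilon_{\rm end}$ after it. Optional stopping gives the claim.

For the other routines, let $X$ be the regret in a step plus $\mathcal B(u,p_+)-\mathcal B(u,p)$. If the step is not wide, Lemmas 1 and 3 give
$$\mathbb E_sX\le\frac{\mathcal E(y-x)}{32h}=\frac1{8h}\,\mathbb E_s[\text{increase of the meter}].$$
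One increase is at most $4h^2$. The increases over a run of Flat therefore total at most $(K+4)h^2$. Ordered has at most $J$ phases, so its total is at most $J(2J^2K+4)h^2$. In both cases these steps contribute $O(\Lambda)$.

In a wide step the regret is at most $2r$, so Lemma 1 gives
$$\mathbb E_sX\le2r+4Jh+h/8\le2r+5Jh.$$
Whatever $a$ is, some arm differs from it by at least $r/2>h/2$ in one of the two rounds. With probability at least $1/(4K)$ the routine scans that arm, and then halts with $\hat\varepsilon_{\rm end}\ge r/2$. A run halts at most once, so
$$\mathbb E[\text{number of wide steps}]\le4K,\qquad\mathbb E\sum_{\text{wide steps}}r\le8K\,\mathbb E\hat\varepsilon_{\rm end}.$$
Wide steps thus contribute at most $16K\,\mathbb E\hat\varepsilon_{\rm end}+20JKh$, and $JKh\le\Lambda$.

Finally, sum $X$ over the run. The divergences telescope, the first is $O(\Lambda)$, and the last is nonnegative. ∎

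**Lemma 5.** *Let $\Lambda^*\ge\varepsilon K$. Suppose that one of the three routines, whenever it is started with $\Lambda\ge\Lambda^*$, halts with conditional probability at most $1/4$. Then $\mathcal R_T=O(\Lambda^*)$. This holds for adversarial and for stochastic losses.*

*Proof.* Call an execution of line 2 a *stage*. Let $\Lambda_1,\dots,\Lambda_S$ be the budgets of the stages that are started. If $S\ge1$, define $\Lambda_{S+1}$ by applying line 3 at the end of the game. Lemma 4, averaged over the losses if they are random, gives
$$\mathcal R_T=O\Big(\varepsilon K+\mathbb E\sum_{i=1}^S\Lambda_{i+1}\Big).$$
Recall that $K\hat\varepsilon\le\Lambda^*$ at all times. A stage with $\Lambda_i<\Lambda^*$ has $\Lambda_{i+1}\le2\Lambda^*$. Budgets at least double, so such stages contribute at most $4\Lambda^*$.

The first budget that reaches $\Lambda^*$ is at most $2\Lambda^*$, and later budgets double exactly. The $k$-th stage after that one is started with probability at most $4^{-k}$. The remaining stages therefore contribute at most $\sum_{k\ge0}4^{-k}2^{k+2}\Lambda^*=8\Lambda^*$. ∎

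**Proof of Theorem 1.** For (i), run Flat with $\Lambda\ge\sqrt{KV_\infty}+2\varepsilon K$. Then $h\ge2\varepsilon$, so only the meter can halt the routine. The expected increase of the meter in a step is $\frac14\mathcal E(y-x)\le\frac14\operatorname{osc}(y-x)^2$. Its final value thus has expectation at most $V_\infty/4$. Since $Kh^2=\Lambda^2/K\ge V_\infty$, Markov's inequality bounds the halting probability by $1/4$. Lemma 5 gives (i).

For the other parts, fix a phase $m$ and an order $\tau\in\Sigma_m$. We claim that
$$\mathcal R_T=O\big(J^2\sqrt{V_\tau}+J^3\varepsilon K\sqrt m\big).\tag{5}$$
Run Ordered with $\Lambda\ge3J^2\sqrt{V_\tau}+2J^3\varepsilon K\sqrt m$. Then
$$h\ge2\varepsilon\sqrt m,\qquad J^2K^2h^2\ge9V_\tau.\tag{6}$$
No observed difference exceeds $h/2$, so the routine can halt only if phase $m$ ends. Condition on the history at the start of that phase, and let $s$ index its steps. Write $d_s$ for the vector $y-x$ of step $s$. Let $c_s$ be the cost (4), taken to be zero outside probe mode. For every $\sigma\in\Sigma_m$,
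$$\mathbb E_s\,c_s(\sigma)=\tfrac14\mathcal E^\sigma_{s,\rm in}(d_s).\tag{7}$$

Since $w^\sigma(a,b)\le p^a$, we have $0\le c_s(\sigma)\le4m\varepsilon^2\le h^2$. We now apply the small-loss argument for exponential weights (Freund and Schapire, 1997). The inequality $e^{-z}\le1-z/2$ on $[0,1]$ shows that $\ln\sum_\sigma e^{-C(\sigma)/h^2}$ falls by at least $\langle\mu_s,c_s\rangle/(2h^2)$ in step $s$. This potential starts at $\ln|\Sigma_m|\le K\ln K$ and is always at least $-C(\tau)/h^2$. Hence
$$\sum_s\langle\mu_s,c_s\rangle\le2\sum_sc_s(\tau)+2h^2K\ln K.\tag{8}$$

Let $M$ be the final value of the meter in this phase. By (7), (8) and Lemma 2,
$$\begin{aligned}
\mathbb EM&=\frac14\,\mathbb E\sum_s\sum_\sigma\mu_s(\sigma)\big(\mathcal E^\sigma_{s,\rm in}(d_s)+\mathcal E^\sigma_{s,\rm out}(d_s)\big)\\
&\le\mathbb E\sum_s\langle\mu_s,c_s\rangle+\frac{V_\tau}{2K}\\
&\le\frac{3V_\tau}{4K}+2h^2K\ln K+\frac{V_\tau}{2K}\ \le\ \frac12J^2Kh^2.
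\end{aligned}$$
The last inequality uses (6) and $J^2\ge3J\ge6\log_2K\ge8\ln K$. By Markov's inequality the phase ends with probability at most $1/4$, and Lemma 5 proves (5). Taking $m=1$ and $\tau={\rm id}$ gives (ii).

For (iii), let $\sigma$ attain $V_\star$, and let $\tau\in\Sigma_m$ sort each group according to $\sigma$. A $\tau$-increasing sequence consists of at most $\lceil K/m\rceil$ pieces that are $\sigma$-increasing, together with the jumps between them. Since $m<2K$,
$$V_\tau\le(2\lceil K/m\rceil-1)V_\star\le4KV_\star/m.$$
Thus (5) gives $\mathcal R_T=O\big(J^3(\sqrt{KV_\star/m}+\varepsilon K\sqrt m)\big)$ for every phase $m$. Put $m_0=\sqrt{V_\star/K}/\varepsilon$.

- If $m_0\le1$, take $m=1$. Both terms are at most $\varepsilon K$.
- If $m_0\ge K$, take the last phase. Both terms are $O(\sqrt{V_\star})$.
- Otherwise take $m\in[m_0,2m_0)$. Both terms are $O(\varepsilon^{1/2}K^{3/4}V_\star^{1/4})$.

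This proves (iii). ∎

### 5.2 Proof of Theorem 3

Put $H=\varepsilon^2K\ln K/\Delta$, and note that $\Delta\le\varepsilon$. By Lemma 5 it suffices to show that Lead halts with probability at most $1/4$ once $\Lambda$ is a large enough universal multiple of $H$. The losses after the start of a run are independent of the past. We count time from that start and let the routine continue forever without halting.

For $a\ne a^\star$ let $Y_t^a=\hat L_t^a-\hat L_t^{a^\star}$. Its increments have conditional mean $\Delta_a$, absolute value at most $K\varepsilon$, and conditional second moment at most $2K\varepsilon^2$. Put $\theta_a=\Delta_a/(4K\varepsilon^2)$ and $t_a=8K\varepsilon^2/\Delta_a^2$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the process $\exp(-\theta_aY_t^a+t/t_a)$ is a supermartingale. Markov's and Ville's inequalities give
$$\mathbb P(A_{t+1}=a)\le\mathbb P(Y_t^a\le0)\le e^{-t/t_a},\qquad\mathbb P\Big(\inf_tY_t^a<-\frac\Lambda2\Big)\le e^{-\theta_a\Lambda/2}.\tag{9}$$

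We first bound $F=\sum_{t\ge0}\sum_a\Delta_a\mathbb P(A_{t+1}=a)$. The terms with $t\ge t_a\ln K$ total at most $\sum_{a\ne a^\star}2\Delta_at_a/K=O(H)$. The terms with $t=0$ total at most $\varepsilon$. In every other term, $\Delta_a\le\varepsilon\sqrt{8K\ln K/t}$ and $t\le8H/\Delta$. The probabilities at a fixed time sum to at most one, so these terms total at most $16H$. Hence $F=O(H)$.

Next, $-\hat L_t^{a^\star}$ equals $\sum_{i\le t}\Delta_{A_i}$ plus a martingale. The increments of this martingale vanish when $a^\star$ is played and otherwise have conditional variance at most $K\varepsilon^2$. Its total variance is therefore at most $K\varepsilon^2F/\Delta$. By Doob's inequality,
$$\mathbb E\sup_{t\ge0}(-\hat L_t^{a^\star})\le F+2\sqrt{K\varepsilon^2F/\Delta}=O(H).$$

Halting requires that at some time either $-\hat L_t^{a^\star}>\Lambda/2$, or $Y_t^a<-\Lambda/2$ for some $a$. For a large enough multiple $\Lambda$ of $H$, the first event has probability at most $1/8$ by Markov's inequality. So does the second, by (9) and a union bound. ∎

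## 6 Discussion

With two observations per round, the regret is controlled by how the relative losses change, both over time and across the arms. Theorems 1 and 2 determine the minimax regret for three measures of this change: up to a constant for $V_\infty$, and up to powers of $\ln K$ for $V_{\rm id}$ and $V_\star$. We have not optimized the constants.

Several questions remain open. We do not know which logarithmic factors are needed in parts (ii) and (iii) of Theorem 1, or whether part (iii) is attainable in polynomial time. The proof of Theorem 3 uses the uniqueness of the best arm. Finally, Lemma 3 requires that the second loss vector of a step not react to the pair drawn in the first round, so the analysis does not cover adaptive adversaries.

## Appendix A. Proof of Theorem 2

It suffices to force each term separately. We use random loss sequences whose realizations all satisfy the constraint. Averaging then yields a deterministic sequence.

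**The term $\varepsilon K$.** Give a uniformly random arm loss $0$ and all other arms loss $\varepsilon$, in each of $\lceil K/4\rceil$ rounds. All variations are zero. Until the learner finds the good arm, it sees only the value $\varepsilon$. It therefore plays that arm in round $t$ with probability at most $(2t-1)/K\le3/4$, and the regret is at least $\varepsilon K/16$.

If $V<4\varepsilon^2K$, every term in the theorem is $O(\varepsilon K)$ and we are done. Assume from now on that $V\ge4\varepsilon^2K$.

**The term $\sqrt V$.** Let $T=\lfloor V/(4\varepsilon^2)\rfloor$. Arm 1 has independent uniform losses in $\{0,\varepsilon\}$, and all other arms have loss $\varepsilon/2$. Then $4V_2\le V$, so all three constraints hold by (1). Every learner has expected loss $\varepsilon T/2$. By Khintchine's inequality, the best arm has expected loss $\varepsilon T/2-\Omega(\varepsilon\sqrt T)$. This gives regret $\Omega(\sqrt V)$.

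If $K<32$, the remaining terms are $O(\sqrt V+\varepsilon)$. Assume from now on that $K\ge32$.

**The remaining terms.** Fix an integer $n\ge1$, and put $T=\lfloor Kn/8\rfloor$ and $\gamma=1/(12\sqrt n)$. Give the arms independent uniform labels in $[8n]$. In each round toss a fair $\{0,1\}$ coin for every label. Consider three models.

- Under $\mathbb P_0$, the loss of each arm is $\varepsilon$ times the coin of its label.
- Under $\mathbb P'_a$, arm $a$ uses private fair coins instead.
- Under $\mathbb P_a$, arm $a$ uses private coins with mean $1/2-\gamma$.

Let $E_a$ be the event that arm $a$ is observed in more than $n$ rounds. There are at most $2T$ observations, so some arm $a$ has $\mathbb P_0(E_a)\le2T/(Kn)\le1/4$. Fix this arm.

To compare $\mathbb P_0$ and $\mathbb P'_a$, generate the feedback on demand. The first arm observed in a round gets a fresh coin. The second gets the same coin if the model prescribes it, and a fresh coin otherwise. Use the same labels, fresh coins and learner randomness in both models. The two runs agree until $a$ is observed together with a different arm carrying its label. Under $\mathbb P'_a$, the label of $a$ is independent of the run and of the other labels. Such a coincidence therefore occurs during the first $n$ rounds in which $a$ is observed with probability at most $n/(8n)$. Hence $\mathbb P'_a(E_a)\le3/8$.

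Under $\mathbb P'_a$ and $\mathbb P_a$, the event $E_a$ is determined by the first $n$ observed private coins and by independent randomness with the same law in both models. Pinsker's inequality and $\operatorname{kl}(1/2-\gamma,1/2)\le4\gamma^2$ give
$$\mathbb P_a(E_a)\le3/8+\gamma\sqrt{2n}\le1/2.$$
Under $\mathbb P_a$, each play of another arm costs $\varepsilon\gamma$ in expectation. Since $T-n\ge Kn/16$, the regret is at least
$$\varepsilon\gamma(T-n)/2\ge\varepsilon K\sqrt n/384.$$

Every realization has $V_\infty\le4\varepsilon^2T\le\varepsilon^2Kn$. Choosing $n=\lfloor V/(\varepsilon^2K)\rfloor$ gives $\Omega(\sqrt{KV})$ in row (i).

For row (iii), place $a$ first and sort the other arms by label. Each $\delta_t$ is then constant on each of at most $8n+1$ consecutive blocks, so $V_\star\le8n\cdot4\varepsilon^2T\le4\varepsilon^2Kn^2$. Choosing $n=\lfloor\sqrt{V/(4\varepsilon^2K)}\rfloor$ gives $\Omega(\varepsilon^{1/2}K^{3/4}V^{1/4})$. ∎

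## Appendix B. Supplement for the Proof of Theorem 1

### B.1 Proof of Lemma 1

**Initial divergence.** At the uniform distribution, $\nabla\psi$ is a multiple of $\mathbf 1$, so $\mathcal B(u,p)=\psi(u)-\psi(p)$. For Flat this is at most $2\lambda\sqrt K=768\Lambda$. For Ordered it is at most $\beta K\ln K+\beta K\ln(K+1)=O(J^3Kh)=O(\Lambda)$.

**Mean of the estimate.** For a light arm in either routine, and for a heavy arm in Flat, the importance weights give
$$\mathbb E_s\hat g^c=-\sum_ap^aG(a,c),\qquad\mathbb E_s|\hat g^c|\le2h.$$
If the step is not wide, this mean equals $g^c-\langle p,g\rangle$.

Now let $c$ be heavy in Ordered. Let $[0,1)=N_0\supset N_1\supset\dots\supset N_k=I^c$ be the dyadic intervals containing $I^c$. By (3), $k\le J$. A learn step on level $j$ sets $\hat g^c$ exactly when $j<k$ and $U\in N_{j+1}$. For such a $j$, the probability of this mode, level and event is $(4J\,2^{j+1})^{-1}$. Hence $\mathbb E_s|\hat g^c|\le2Jh$.

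Given that event, $U$ is uniform on $N_{j+1}$ and $U'$ is uniform on $N_j$. View $g$ as a step function on $[0,1)$, and let $\bar g(N)$ be its average over $N$. If the step is not wide, then
$$\mathbb E_s\hat g^c=\sum_{j<k}\big(\bar g(N_{j+1})-\bar g(N_j)\big)=g^c-\langle p,g\rangle.$$

**Change of the divergence.** In both routines $\phi'(0+)=-\infty$, so $p_+$ has positive coordinates. Its optimality condition and the three-point identity give
$$\mathcal B(u,p_+)-\mathcal B(u,p)=\langle\hat g,u-p\rangle+Z,\qquad Z=\langle\hat g,p-p_+\rangle-\mathcal B(p_+,p).$$
We have $Z=\sum_cF_c(p_+^c)$ for the concave functions
$$F_c(z)=\hat g^c(p^c-z)-\phi(z)+\phi(p^c)+\phi'(p^c)(z-p^c).$$
Suppose that
$$|\hat g^c|\le\phi'(2p^c)-\phi'(p^c)\quad\text{for all }c.\tag{10}$$
Then $F_c'(2p^c)\le0$, so $F_c$ is maximized on $(0,2p^c]$. On that interval $\phi''\ge\phi''(2p^c)$, because $\phi''$ is decreasing. Maximizing the resulting quadratic upper bound gives
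$$Z\le\sum_c\frac{(\hat g^c)^2}{2\phi''(2p^c)}.\tag{11}$$
It remains to check (10) and to bound the expectation of (11).

*Flat.* Put $q^c=\max\{p^c,1/K\}\ge\sqrt{p^c/K}$. Given $a$, coordinate $c$ is set with probability $q^c/4$, and its value is then $-4G(a,c)/q^c$. Thus
$$|\hat g^c|\le8h\sqrt{K/p^c}\le\lambda(1-2^{-1/2})/\sqrt{p^c},$$
which is (10). Since $1/(2\phi''(2z))=(2z)^{3/2}/\lambda$,
$$\mathbb E_sZ\le\sum_{a,c}p^a\,\frac{4(2p^c)^{3/2}}{\lambda q^c}\,G(a,c)^2\le\frac{12\sqrt K}\lambda\sum_{a,c}p^ap^cG(a,c)^2.$$
The last coefficient equals $1/(32h)$, as required.

*Ordered.* For every $z>0$,
$$\phi'(2z)-\phi'(z)\ge\beta K\ln2,\qquad\frac1{2\phi''(2z)}\le\frac z{\beta K}.$$
For $z\ge K^{-2}$ the barrier also gives
$$\phi'(2z)-\phi'(z)\ge\frac\beta{6z},\qquad\frac1{2\phi''(2z)}\le\frac{9z^2}{2\beta}.$$
A light coordinate has $|\hat g^c|\le8Kh$. A heavy coordinate that is set on level $j$ has $2^{j+1}\le1/|I^c|\le4/p^c$, so $|\hat g^c|\le32Jh/p^c$. The choice of $\beta$ gives (10) in both cases.

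By (11), scan mode contributes at most
$$\frac4\beta\sum_a\sum_{b\text{ light}}p^ap^bG(a,b)^2$$
to $\mathbb E_sZ$. In a learn step on level $j$, the intervals $I^c$ of the coordinates that are set are disjoint subsets of $I_{j+1}(U)$. By (3), these arms have total mass at most $2^{1-j}$. Hence
$$Z\le\frac{16J^2\,4^{j+1}G^2}\beta\min\Big\{\frac{2^{1-j}}K,\ \frac92\,4^{1-j}\Big\}\le\frac{1152J^2}\beta\,\kappa_jG^2.$$
This mode and level have probability $1/(4J)$. Comparing the two contributions with the two procedures that define $w^\sigma$, we obtain
$$\mathbb E_sZ\le\frac{576J^2}\beta\sum_{a,b}w^\sigma(a,b)G(a,b)^2.$$
Finally, $576J^2/\beta\le1/(32h)$. ∎

### B.2 Proof of Lemma 2

The light arms have total mass at most $1/K$, so the second procedure in the definition of $w$ keeps its pair with probability at most $2/K$. It has weight $1/2$ in the mixture. Its contribution to either quadratic form is therefore at most $\operatorname{osc}(f)^2/K\le\|f\|_\tau^2/K$.

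For the first inequality, lay out the arms in the order $\tau$, and let $S(I)$ be the set of arms that meet an interval $I$. By (2), a level-$j$ draw satisfies
$$\mathbb E(f^a-f^b)^2\le2^{-j}\sum_{I\text{ dyadic},\ |I|=2^{-j}}\operatorname{osc}_{S(I)}(f)^2\le2^{-j}\|f\|_\tau^2.$$
Since $\kappa_j2^{-j}\le1/K$, the first procedure contributes at most $\|f\|_\tau^2/(2K)$. This proves the first inequality.

For the second inequality, lay out the arms in the order $\sigma$. A level-$j$ draw returns arms from different groups only if $I_j(U)$ meets at least two groups. List the dyadic intervals of length $2^{-j}$ with this property from left to right, and let $S_i$ be the union of the groups met by the $i$-th one.

The $(i+1)$-st interval crosses a boundary between groups, so every group in $S_i$ strictly precedes every group in $S_{i+2}$. The groups appear in the same sequence in $\sigma$ and $\tau$. We may therefore apply (2) for $\tau$ to the odd and the even indices separately, which gives $\sum_i\operatorname{osc}_{S_i}(f)^2\le2\|f\|_\tau^2$. The first procedure thus contributes at most $\|f\|_\tau^2/K$ to $\mathcal E^\sigma_{\rm out}(f)$, and the second inequality follows. ∎
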